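\documentclass[a4paper, 12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb, mathrsfs}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{\indent Theorem}
\newtheorem{cor}{\indent Corollary}
\newtheorem{lem}{\indent Lemma}
\theoremstyle{definition}
\newtheorem{defn}{\indent Definition}
\newtheorem{ex}{\indent \it Example}
\newtheorem{assumption}{\indent \it Assumption}
\newtheorem*{PRalgorithm}{\indent PR algorithm}

\newcommand{\A}{\mathscr{A}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\Att}{\mathscr{R}}
\newcommand{\Cone}{\mathscr{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Oset}{\mathscr{O}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dbar}{\overline{\Delta}}

\begin{document}

\title{Limits of support recovery by predictive recursion in misspecified finite mixtures}
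\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The support of a finite mixture can be estimated by maximizing the predictive recursion (PR) marginal likelihood over the subsets of a finite grid. We ask which PR weights recover the support of the best Kullback--Leibler approximation when the model is misspecified. Let $\lambda$ be the smallest eigenvalue of the Markov matrix obtained by linearizing PR, and let $\Dbar$ be the largest Kuhn--Tucker slack on the grid. Under moment and identifiability conditions, if $\Dbar<2\lambda$, then suitable harmonic weights recover the support and give the root-$n$ rate. If $\Dbar\geq 2\lambda$, and this slack occurs at a point whose likelihood ratio is unbounded and nondegenerate, then no deterministic Robbins--Monro weight sequence recovers the support, even in probability. For normal data whose mean misses a fine grid, the transition occurs when the grid reaches two standard deviations from the mean. In this example, with the usual power weights and uniform initial guesses, the probability of permanent failure tends to one as the grid is refined, provided the mean keeps a fixed off-center position in its cell.
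\end{abstract}

\section{Introduction}
\label{S:intro}

Predictive recursion (PR) estimates a mixing distribution in a single pass through the data \citep{newton02}. Its main tuning parameter is a sequence of weights $w_n$. For finite mixtures, \citet{martin2012} made two contributions. The first is a nearly root-$n$ rate on a known support, for weights $w_n=(n+1)^{-\gamma}$ with $\gamma$ just below one. It requires an interior limit, but the model may be misspecified. The second is a method for choosing the support from a finite grid by optimizing a PR-based likelihood. That method was analyzed for a correctly specified model, with a remark that the general case is similar, and \citet[][Sec.~3.3]{martin2013} argues that it eventually selects the best support under misspecification as well. The misspecified case is the typical one, since true atoms have no reason to lie on a grid.

This note shows that the method does not extend in this way, and determines when retuning the weights can repair it. The answer involves the Markov matrix that \citet{martin2012} noticed in the Jacobian of PR, and for which no use was found there. Let $\lambda$ be its smallest eigenvalue, and let $\Dbar$ be the largest slack in the Kuhn--Tucker conditions for the best mixture on the grid. We assume throughout a moment condition, identifiability, and deterministic weights with $\sum w_n=\infty$ and $\sum w_n^2<\infty$. If $\Dbar<2\lambda$, then weights of order $1/n$ give support recovery together with the root-$n$ rate (Theorem~\ref{thm:upper}). If $\Dbar\geq2\lambda$, and the largest slack occurs at a \emph{strongly exposed} point, then every weight sequence fails with probability bounded away from zero (Theorem~\ref{thm:lower}). No monotonicity or regularity of the weights is needed, and a fixed prior on the support does not help. For normal kernels and data unbounded in both directions, grid points far enough outside the best support are strongly exposed. The usual weights, with $\gamma<1$, can fail on either side of the threshold, and in a normal example they do so with probability tending to one (Theorem~\ref{thm:one}).

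The threshold has a simple explanation. Put $W_n=w_1+\cdots+w_n$. A superfluous point with slack $\Delta$ retains mass of order $e^{-\Delta W_n}$, and its cost in log-likelihood is linear in that mass. The point also perturbs the other mixing proportions. This perturbation is forgotten at rate $e^{-\lambda W_n}$, enters the log-likelihood through a quadratic form, and may be beneficial. When $\Delta\geq2\lambda$, the perturbation can therefore outweigh the cost.

\section{Predictive recursion}
\label{S:pr}

Let $Y,Y_1,Y_2,\ldots$ be independent with density $m$, and let $\A_n=\sigma(Y_1,\ldots,Y_n)$. Fix a finite grid $\U$ and kernels $p_u(y)=p(y\mid u)$. For nonempty $U\subseteq\U$, let $\FF_U$ be the set of probability vectors on $\U$ that vanish off $U$, and put $m_f=\sum_u f(u)p_u$.

\begin{PRalgorithm}
Start from a nonrandom $f_{0,U}\in\FF_U$ that is positive on $U$. For $n\geq1$, set
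\[ f_{n,U}=f_{n-1,U}+w_n\Phi(Y_n,f_{n-1,U}),\qquad \Phi(y,f)(u)=f(u)\Bigl\{\frac{p_u(y)}{m_f(y)}-1\Bigr\}. \]
Write $m_{n,U}$ for the corresponding mixture. The support estimate $\hat U_n$ is any maximizer, over $U\subseteq\U$, of the PR marginal likelihood $\prod_{i\leq n}m_{i-1,U}(Y_i)$.
\end{PRalgorithm}

On a finite support, with harmonic weights, the recursion goes back to \citet{smithmakov}. \citet{martinghosh} treat it as a stochastic approximation, and \citet{mt-rate} prove convergence to the Kullback--Leibler projection of $m$. The marginal likelihood is due to \citet{mt-prml}, who find the limit of its logarithm divided by $n$. This limit is the basis of the arguments of \citet{martin2012,martin2013}. It is the same, however, for the best support and for all of its supersets, so it cannot say which of them is selected. To our knowledge, later work on PR, such as \citet{dixit2021,dixit2023} and \citet{favaro2026}, does not resolve this tie.

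Two other lines of work are related. \citet{grunwald2005} show that misspecification changes the logarithmic term in the cumulative loss of plug-in predictors, which then behave differently from Bayes predictors. \citet{miller2014} and \citet{cai2021} prove inconsistency of posteriors for the number of mixture components. In the latter paper, extra components are chosen because they improve the limiting fit. In our setting they do not improve it at all.

\section{Support recovery with harmonic weights}
\label{S:upper}

The following assumptions are in force for the rest of the paper. The moment condition is the one used by \citet{mt-rate}.

\begin{assumption}
\label{as:moment}
Each $p_u(Y)$ is almost surely positive, and $\Xi=\max_{u,v}p_u(Y)/p_v(Y)$ has a finite second moment.
\end{assumption}

\begin{assumption}
\label{as:ident}
The random variables $p_u(Y)$, $u\in\U$, are linearly independent.
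\end{assumption}

\begin{assumption}
\label{as:weights}
The weights are nonrandom, lie in $(0,1)$, do not depend on $U$, and satisfy $\sum_n w_n=\infty$ and $\sum_n w_n^2<\infty$.
\end{assumption}

For fixed $v$, the function $f\mapsto-\E\log\{m_f(Y)/p_v(Y)\}$ is the Kullback--Leibler divergence $K(m,m_f)$ up to an additive constant. By Assumptions~\ref{as:moment} and~\ref{as:ident}, its Hessian lies between two positive multiples of the identity, uniformly on $\FF_\U$. So it has a unique minimizer $f^\star$. The support $S$ of $f^\star$ is the target of $\hat U_n$. Define
\[ r_u=\frac{p_u(Y)}{m_{f^\star}(Y)},\qquad \Delta_u=1-\E r_u,\qquad \Dbar=\max_{u\in\U}\Delta_u. \]
The Kuhn--Tucker conditions give $0\leq\Delta_u<1$, with $\Delta_u=0$ on $S$. In a correctly specified model, $\Dbar=0$. By Taylor's theorem, the excess divergence $\ell(f)=\E\log\{m_{f^\star}(Y)/m_f(Y)\}$ satisfies
\begin{equation}
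\label{eq:ell}
C^{-1}|f-f^\star|^2\leq\ell(f)-\sum_u\Delta_uf(u)\leq C|f-f^\star|^2 .
\end{equation}
Here $|\cdot|$ is the Euclidean norm, and $C$ is a constant that may change from line to line.

Write $r=(r_v)_{v\in S}$ and $a\cdot r=\sum_{v\in S}a(v)r_v$. Since $f^\star\cdot r=1$, the vector $r$ is bounded. Give $\RR^S$ the inner product $\langle a,b\rangle=\sum_va(v)b(v)/f^\star(v)$, with norm $\|\cdot\|$, and let
\[ H(v,v')=f^\star(v)\,\E(r_vr_{v'}),\qquad v,v'\in S. \]
Then $\langle a,Hb\rangle=\E\{(a\cdot r)(b\cdot r)\}$, so $H$ is self-adjoint and positive definite. As \citet{martin2012} observed, $H^\top$ is a Markov matrix and $Hf^\star=f^\star$. Hence the eigenvalues of $H$ lie in $(0,1]$. We call the smallest one $\lambda$.

The first lemma is a case of the theorem of \citet{mt-rate}. We include the short proof because $f^\star$ is on the boundary of $\FF_U$ in the cases that matter here.

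\begin{lem}
\label{lem:conv}
If $U\supseteq S$, then $f_{n,U}\to f^\star$ almost surely.
\end{lem}

\begin{proof}
Let $V_n=\sum_{v\in S}f^\star(v)\log\{f^\star(v)/f_{n,U}(v)\}\geq0$. We have $\log(1+t)\geq t-t^2$ for $t\geq-1/2$, and $t-1\geq\log t$ for $t>0$. Therefore, for large $n$,
\[ \E(V_n\mid\A_{n-1})\leq V_{n-1}-w_n\ell(f_{n-1,U})+Cw_n^2. \]
By \citet{rs1971}, $V_n$ converges and $\sum w_n\ell(f_{n-1,U})<\infty$ almost surely. Thus $f_{n,U}\to f^\star$ along a subsequence, and the limit of $V_n$ is zero.
\end{proof}

The estimate $\hat U_n$ maximizes $L_n(U)=\sum_{i\leq n}\log\{m_{i-1,U}(Y_i)/m_{f^\star}(Y_i)\}$. Let $T_n(U)=\sum_{i\leq n}\ell(f_{i-1,U})$.

\begin{lem}
\label{lem:regret}
Almost surely, $L_n(U)=-\{1+o(1)\}T_n(U)+O(1)$ for every $U$, and $\hat U_n\supseteq S$ for all large $n$.
\end{lem}

\begin{proof}
We have $|\log\{m_f(Y)/m_{f^\star}(Y)\}|\leq C\Xi|f-f^\star|$. By \eqref{eq:ell}, the martingale $L_n(U)+T_n(U)$ has predictable variation at most $CT_n(U)$, and the martingale strong law gives the first claim. If $U\not\supseteq S$, then $\ell$ is bounded away from zero on $\FF_U$. On the other hand, $T_n(S)=o(n)$ by Lemma~\ref{lem:conv}. This gives the second claim.
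\end{proof}

Next we linearize the recursion on $S$. For $a\in\RR^S$ near $f^\star$, let $F(a)(v)=a(v)\{r_v/(a\cdot r)-1\}$. On a fixed ball around $f^\star$ we have $a\cdot r\geq1/2$, so $F$ and its first three derivatives have nonrandom bounds there. The vector $Z=F(f^\star)$ has mean zero, and $\E\,DF(f^\star)=-H$. Let $Z_n$ be the value of $Z$ at $Y_n$.

In one-step expansions, $\M(b)$ denotes a term with mean zero and second moment at most $Cb^2$ given $\A_{n-1}$. Likewise $O(b)$ denotes an $\A_{n-1}$-measurable term of norm at most $Cb$. These constants do not depend on the weights. With $x_n=f_{n,S}-f^\star$, and $x_{n-1}$ small,
\begin{equation}
\label{eq:x}
x_n=(I-w_nH)x_{n-1}+w_n\{Z_n+\M(\|x_{n-1}\|)+O(\|x_{n-1}\|^2)\}.
\end{equation}
Consequently, for each $\mu\in(0,\lambda)$ there is a $\rho>0$ such that
\begin{equation}
\label{eq:contract}
\E(\|x_n\|^2\mid\A_{n-1})\leq(1-2\mu w_n)\|x_{n-1}\|^2+Cw_n^2\quad\text{when }\|x_{n-1}\|\leq\rho.
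\end{equation}

\begin{thm}
\label{thm:upper}
Under Assumptions~\ref{as:moment}--\ref{as:weights}, suppose that $\Dbar<2\lambda$ and that $nw_n\to c\in(0,\infty)$ with $c\Dbar<1$. Then, almost surely, $\hat U_n=S$ for all large $n$. If also $2c\lambda>1$, then $|f_{n,\hat U_n}-f^\star|=O_P(n^{-1/2})$.
\end{thm}

\begin{proof}
Take $0<b<2c\lambda$ with $b\neq1$, and choose $\mu<\lambda$ with $b<2c\mu$. Let $\tau_k$ be the first $n\geq k$ with $\|x_n\|>\rho$. By Lemma~\ref{lem:conv}, $\PP(\tau_k=\infty)\to1$. By \eqref{eq:contract}, the numbers $a_n=\E(\|x_n\|^2;\tau_k>n)$ satisfy $a_n\leq(1-b/n)a_{n-1}+Cn^{-2}$ for large $n$. Iterating gives
\begin{equation}
\label{eq:chung}
a_n=O(n^{-\min(b,1)}).
\end{equation}
Now choose $c\Dbar<b'<b<\min(1,2c\lambda)$. Then $\sum n^{b'-1}\|x_n\|^2<\infty$ almost surely. By Kronecker's lemma and \eqref{eq:ell}, $T_n(S)=o(n^{1-b'})$.

Let $U\supsetneq S$ and $u\in U\setminus S$. The variables $t_i=p_u(Y_i)/m_{i-1,U}(Y_i)-1$ have bounded second moments, and their conditional means tend to $-\Delta_u$ by Lemma~\ref{lem:conv}. Hence, almost surely,
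\[ \log f_{n,U}(u)\geq\sum_{i\leq n}(w_it_i-w_i^2t_i^2)-O(1)=-\{c\Delta_u+o(1)\}\log n. \]
Use the linear term in \eqref{eq:ell} if $\Delta_u>0$, and the quadratic term if $\Delta_u=0$. In both cases $T_n(U)\geq n^{1-c\Delta_u-o(1)}$. Lemma~\ref{lem:regret} now gives $L_n(S)-L_n(U)\to\infty$, and so $\hat U_n=S$ eventually. If $2c\lambda>1$, apply \eqref{eq:chung} with $b>1$.
\end{proof}

Whenever $\Dbar<2\lambda$, both conclusions hold for $w_n=c/(n+c)$ with $1/(2\lambda)<c<1/\Dbar$, and the first holds for $w_n=1/(n+1)$. The lower limit on $c$ is the classical one for stochastic approximation \citep{chung1954}. The upper limit keeps superfluous mass alive long enough for the likelihood to detect it.

\section{A lower bound for arbitrary weights}
\label{S:lower}

\subsection{Setup}

We compare $S$ with $U=S\cup\{u\}$ for a single point $u$ of the following kind.

\begin{defn}
\label{def:exposed}
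A point $u\in\U\setminus S$ is \emph{exposed} if $\PP(r_u>t)>0$ for every $t$. It is \emph{strongly exposed} if, in addition, there is no nonzero $a\in\RR^S$ for which $r_u\,(a\cdot r)$ is almost surely a linear combination of the products $r_vr_{v'}$, $v,v'\in S$.
\end{defn}

Suppose $p_u(y)\propto p_0(y)e^{uy}$ is a natural exponential family and $Y$ is unbounded above. Then every $u>\max S$ is exposed. Exponentials with distinct exponents are linearly independent on an unbounded set, so such a $u$ is strongly exposed unless $u+v=v'+v''$ for some $v,v',v''\in S$. In particular, it is strongly exposed when $u-\max S$ exceeds the diameter of $S$. The same holds to the left of $S$ if $Y$ is unbounded below.

Fix $u\notin S$, and write $f_n=f_{n,S}$, $g_n=f_{n,U}$ and $D_n=L_n(U)-L_n(S)$. The pair $\omega_n=(f_n,g_n)$ is a time-inhomogeneous Markov chain on the compact space $\FF_S\times\FF_U$. We call a state $(f,g)$ \emph{positive} if $f>0$ on $S$ and $g>0$ on $U$. We use the coordinates
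\[ x=f-f^\star,\qquad d=g|_S-f,\qquad \eps=g(u)=-\langle d,f^\star\rangle, \]
and put $q=\eps+\|d\|^2$. Note that $0\leq\eps\leq\|d\|$.

When $x$ and $d$ are small, $\Phi(Y,g)|_S$ differs from $F(f^\star+x+d)$ by at most $C\eps r_u$. Define a linear map $\Gamma$ on $\RR^S\otimes\RR^S$ and a vector $\beta\in\RR^S$ by
\[ \Gamma(d\otimes x)=\E\,D^2F(f^\star)[d,x],\qquad \beta(v)=f^\star(v)\E(r_ur_v). \]
In the next three displays, $x,d,q$ are evaluated at time $n-1$, and $(x,d)$ lies in a fixed small ball. Taylor's theorem gives
\begin{align}
d_n&=(I-w_nH)d+w_n\{\Gamma(d\otimes x)+\M(\|d\|)+O(\|d\|\|x\|^2+q)\},\label{eq:d}\\
D_n-D_{n-1}&=-\langle Hd,x\rangle+\M(\|d\|)+O(\|d\|\|x\|^2+q).\label{eq:D}
\end{align}
In \eqref{eq:D} we used $\E(d\cdot r)=-\eps$. Next, $\log(\eps_n/\eps_{n-1})$ is at most the value of $w_n[r_u/\{1+(x+d)\cdot r\}-1]$ at $Y_n$. So
\begin{equation}
\label{eq:eps}
\log(\eps_n/\eps_{n-1})\leq w_n\{-\Delta_u-\langle\beta,x\rangle+\M(1)+O(\|x\|^2+\|d\|)\}.
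\end{equation}
Finally, multiply \eqref{eq:d} by \eqref{eq:x}, recalling that $\|x_n-x\|\leq Cw_n$. This gives
\begin{equation}
\label{eq:tensor}
\begin{split}
d_n\otimes x_n={}&(I-w_nH)d\otimes(I-w_nH)x+w_n\,d\otimes Z_n\\
&+w_n\bigl\{\M\bigl(\|d\|(\|x\|+w_n)\bigr)+O\bigl(\|d\|\|x\|^2+q\|x\|+w_n\|d\|\bigr)\bigr\}.
\end{split}
\end{equation}

\subsection{Large-sample theory}

A single outlying observation can give $U$ an arbitrarily large lead over $S$. The work lies in finding states from which a lead can be kept, and in showing that the chain can reach them.

\begin{defn}
An open set $\Oset\subseteq\FF_S\times\FF_U$ is \emph{safe} if, for every sufficiently large $k$, there are $c_k>0$ and $M_k<\infty$ such that
\[ \PP(D_n-D_k\geq-M_k\mid\omega_k=\omega)\geq c_k\quad\text{for all $n\geq k$ and all positive $\omega\in\Oset$}. \]
\end{defn}

\begin{lem}
\label{lem:easy}
If $\sum_ne^{-sW_n}<\infty$ for some $s<\min(\Delta_u,\lambda)$, then some neighborhood of $(f^\star,f^\star)$ is safe.
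\end{lem}

\begin{proof}
Suppose $\|x\|,\|d\|\leq\rho$ at time $n-1$. By \eqref{eq:d} and the recursion for $\eps_n$,
\begin{align*}
\E(\|d_n\|^2\mid\A_{n-1})&\leq\{1-2w_n(\lambda-C\rho-Cw_n)\}\|d\|^2+Cw_n\eps\|d\|,\\
\E(\eps_n^2\mid\A_{n-1})&\leq\{1-2w_n(\Delta_u-C\rho-Cw_n)\}\eps^2.
\end{align*}
Put $N_n=\|d_n\|^2+K\eps_n^2$. For $K$ large, $\rho$ small and $n$ large, it follows that $\E(N_n\mid\A_{n-1})\leq e^{-2sw_n}N_{n-1}$.

Start at a large time $k$ in the set where $\|x\|^2+N<\rho^2/8$, and let $\tau$ be the first time that this quantity exceeds $\rho^2$. By \eqref{eq:contract}, $\|x_n\|^2+N_n+C\sum_{j>n}w_j^2$, stopped at $\tau$, is a nonnegative supermartingale. So $\PP(\tau<\infty)\leq1/4$. By \eqref{eq:D},
\[ \E\sum_{k<j\leq\tau}|D_j-D_{j-1}|\leq C\sum_{j\geq k}e^{-s(W_j-W_k)}<\infty. \]
Markov's inequality completes the proof, with $c_k=1/2$.
\end{proof}

For general weights, $D_n$ need not stay bounded and we must control its sign. Suppose $\Delta_u>\lambda$, and let $\nu$ be a unit vector with $H\nu=\lambda\nu$. Since $\lambda<1$, the vector $\nu$ is orthogonal to $f^\star$; that is, its entries sum to zero. Let $\Oset(\nu,\delta)$ be the open set of states with $x\neq0$, $d\neq0$ and
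\[ \|x\|<\delta,\qquad\Bigl\|\frac{x}{\|x\|}+\nu\Bigr\|<\delta,\qquad\Bigl\|\frac{d}{\|d\|}-\nu\Bigr\|<\delta,\qquad q<\delta\|d\|\|x\|. \]
In such a state the mass at $u$ is negligible, and $g$ is slightly closer to $f^\star$ than $f$ is, along the slowest direction.

\begin{lem}
\label{lem:hard}
Suppose that $\Delta_u\geq2\lambda$, or that $\Delta_u>\lambda$ and $\sum_ne^{-\Delta_uW_n}<\infty$. Then, for each unit $\lambda$-eigenvector $\nu$, the set $\Oset(\nu,\delta)$ is safe for all small $\delta$.
\end{lem}

The proof is in Appendix~\ref{S:hard}. To reach these states we use attainable points, a standard device in stochastic approximation \citep[e.g.,][]{benaim1999}. The difficulty here is that $f_n$ and $g_n$ are driven by the same data, so they cannot be steered separately.

\begin{lem}
\label{lem:reach}
Let $u$ be strongly exposed with $\Delta_u>\lambda$, and start the chain at any positive state. There is a unit $\lambda$-eigenvector $\nu$ such that, for every $\delta>0$, we have $\PP\{\omega_k\in\Oset(\nu,\delta)\}>0$ for infinitely many $k$.
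\end{lem}

\begin{proof}
Let $\Att$ be the set of states each of whose neighborhoods has positive probability at infinitely many times. It is closed. By a finite covering argument, it meets every compact set that has positive probability at infinitely many times. We must show that it meets $\Oset(\nu,\delta)$.

\emph{Step 1: invariance.} Consider another law for $Y$, with bounded density relative to the true one, and with expectation $\widetilde\E$. The function $\Phi$ is bounded, and its derivative in $g$ is dominated by $C\Xi$. So the field $g\mapsto\widetilde\E\Phi(Y,g)$ is continuously differentiable on $\FF_U$. Its flow $\Psi_T$, $T\geq0$, preserves $\FF_U$ and the face $\FF_S$. We claim that
\[ (f,g)\in\Att\quad\Longrightarrow\quad(\Psi_Tf,\Psi_Tg)\in\Att. \]
Indeed, let $k'$ be the first index with $W_{k'}-W_k\geq T$, and draw $Y_{k+1},\ldots,Y_{k'}$ from the new law. Since $\sum_{j>k}w_j^2\to0$, Doob's and Gronwall's inequalities show that $\omega_{k'}-(\Psi_Tf_k,\Psi_Tg_k)\to0$ in probability as $k\to\infty$, uniformly in $\omega_k$. By absolute continuity, an event of positive probability under the modified sampling also has positive true probability. This proves the claim.

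Identify a tangent vector to $\FF_U$ with its restriction $z$ to $S$. Its $u$-coordinate is then $\eps(z)=-\langle z,f^\star\rangle$. Let $\Cone$ be the set of limits of $d^{(l)}/\theta_l$, where $\theta_l>0$, $(x^{(l)},d^{(l)})\in\Att$ and $(x^{(l)},d^{(l)})\to0$. This is a closed cone. For $f,g\to f^\star$ we have
\begin{equation}
\label{eq:flow}
\Psi_Tg-\Psi_Tf=D\Psi_T(f^\star)(g-f)+o(|g-f|).
\end{equation}
So $D\Psi_T(f^\star)$ maps $\Cone$ into itself whenever the flow fixes $f^\star$.

\emph{Step 2: some $z\in\Cone$ has $\eps(z)>0$.} Fix $\theta\in(0,1)$. By Lemma~\ref{lem:conv}, for all large $k$ there is positive probability that $\|x_k\|+\|d_k\|\leq\theta$. Let $k'$ be the first index with $W_{k'}-W_k\geq\theta$. Up to time $k'$, the mass $\eps_j$ has the nonrandom lower bound $\eps_0\prod_{i\leq k'}(1-w_i)>0$. Since $u$ is exposed and $r$ is bounded, with positive probability each of $Y_{k+1},\ldots,Y_{k'}$ makes $r_u$ so large that $\eps_j\geq(1-w_j)\eps_{j-1}+w_j/2$. Then
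\[ \eps_{k'}\geq\theta/4\quad\text{and}\quad\|x_{k'}\|+\|d_{k'}\|\leq C\theta. \]
Hence some point of $\Att$ satisfies these two inequalities. Divide its $d$-coordinate by $\theta$, and let $\theta\to0$ along a subsequence.

\emph{Step 3: $\Cone$ contains a unit $\lambda$-eigenvector.} Take any $\lambda$-eigenvector $\nu_0$. Strong exposure says that the variables $r_ur_v$, together with a basis for the span of the $r_vr_{v'}$, are linearly independent in $L^1$. So there is a bounded $\psi=\psi(Y)$ with
\[ \E(\psi r_vr_{v'})=0,\qquad f^\star(v)\E(\psi r_ur_v)=\nu_0(v),\qquad v,v'\in S. \]
Because $f^\star\cdot r=1$, we also have $\E\psi=\E(\psi r_v)=\E(\psi r_u)=0$. For small $|\alpha|$, use the law with relative density $1+\alpha\psi$. Its flow fixes $f^\star$, and the linearized flow there is
\[ \dot z_t=-Hz_t-\eps(z_t)(\beta+\alpha\nu_0),\qquad\eps(z_t)=e^{-\Delta_ut}\eps(z_0). \]
Start it at the vector $z$ of Step~2, and let $\Pi$ be the orthogonal projection onto the $\lambda$-eigenspace. By variation of constants and dominated convergence,
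\[ \lim_{T\to\infty}e^{\lambda T}z_T=\Pi z-\frac{\eps(z)}{\Delta_u-\lambda}(\Pi\beta+\alpha\nu_0). \]
This limit belongs to $\Cone$, and it vanishes for at most one $\alpha$. Normalizing a nonzero limit gives $\nu$.

\emph{Step 4: moving $x$.} Now use the relative density $1-\alpha\,\nu\cdot r$, with $\alpha>0$ small. The field at $f^\star$ is $-\alpha H\nu=-\alpha\lambda\nu$. So, as $T\to0$,
\[ \Psi_Tf^\star=f^\star-\alpha\lambda T\nu+O(T^2),\qquad D\Psi_T(f^\star)\nu=\nu+O(T). \]
The last vector has $u$-coordinate exactly zero, because $\nu$ is tangent to the invariant face $\FF_S$. Take $(x^{(l)},d^{(l)})\to0$ in $\Att$ with $d^{(l)}/\theta_l\to\nu$, so that $\theta_l\to0$, and apply $\Psi_T$. By \eqref{eq:flow}, the images are points of $\Att$ with
\[ x\to-\alpha\lambda T\nu+O(T^2),\qquad d/\theta_l\to\nu+O(T),\qquad q/\theta_l\to0. \]
For $T$ small, and then $l$ large, they lie in $\Oset(\nu,\delta)$.
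\end{proof}

\begin{thm}
\label{thm:lower}
Under Assumptions~\ref{as:moment}--\ref{as:weights}, suppose that one of the following holds for some $u\in\U\setminus S$:
\begin{itemize}
\item[{\rm(a)}] $u$ is strongly exposed and $\Delta_u\geq2\lambda$;
\item[{\rm(b)}] $u$ is strongly exposed, $\Delta_u>\lambda$, and $\sum_ne^{-\Delta_uW_n}<\infty$;
\item[{\rm(c)}] $u$ is exposed and $\sum_ne^{-sW_n}<\infty$ for some $s<\min(\Delta_u,\lambda)$.
\end{itemize}
Then, for any positive initial guesses and every $M<\infty$,
\[ \liminf_{n\to\infty}\PP\bigl\{L_n(S\cup\{u\})>L_n(S)+M\bigr\}>0. \]
In particular, $\limsup_n\PP(\hat U_n=S)<1$.
\end{thm}

\begin{proof}
Since $r$ is bounded, $D_1\geq\log r_u(Y_1)-C$. So $\PP(D_1>K)>0$ for every $K$. As $K$ increases, the supports of the laws of $\omega_1$ given $D_1>K$ form a decreasing family of nonempty compact sets. Let $\omega^\circ$ belong to all of them. It is a positive state, because $f_1\geq(1-w_1)f_0$ and $g_1\geq(1-w_1)g_0$.

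Start the chain from $\omega^\circ$ at time one. There is a safe set $\Oset$ that has positive probability at infinitely many times. This follows from Lemmas~\ref{lem:hard} and~\ref{lem:reach} in cases (a) and (b), and from Lemmas~\ref{lem:conv} and~\ref{lem:easy} in case (c). Fix such a time $k$, large enough that $c_k$ and $M_k$ are defined. For some $M'<\infty$, the function
\[ \omega\mapsto\PP(\omega_k\in\Oset,\ D_k-D_1>-M'\mid\omega_1=\omega) \]
is positive at $\omega^\circ$. For fixed $Y_2,\ldots,Y_k$, the pair $(\omega_k,D_k-D_1)$ is continuous in $\omega_1$. By Fatou's lemma the function above is lower semicontinuous, so it is positive on a neighborhood of $\omega^\circ$.

With positive probability, $\omega_1$ lies in this neighborhood and $D_1>M+M'+M_k$. Hence $\PP(\omega_k\in\Oset,\ D_k>M+M_k)>0$. Multiplying this number by $c_k$ gives a lower bound for $\PP(D_n>M)$ that holds for every $n\geq k$.
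\end{proof}

Case (a) places no condition on the weights beyond Assumption~\ref{as:weights}. Case (c) covers $w_n=(n+1)^{-\gamma}$, for every $\gamma\in(1/2,1)$, as soon as one exposed point has positive slack. Since $M$ is arbitrary, the conclusion is unchanged if the likelihood is multiplied by a fixed positive prior on $U$, as in \citet[][Sec.~3.4]{martin2013}.

\begin{cor}
\label{cor:iff}
Under Assumptions~\ref{as:moment} and~\ref{as:ident}, suppose that $\Dbar$ is attained at a strongly exposed point. Then the following are equivalent:
\begin{itemize}
\item[{\rm(i)}] $\PP(\hat U_n=S)\to1$ for some weights satisfying Assumption~\ref{as:weights};
\item[{\rm(ii)}] for some such weights, $\hat U_n=S$ eventually almost surely and $|f_{n,\hat U_n}-f^\star|=O_P(n^{-1/2})$;
\item[{\rm(iii)}] $\Dbar<2\lambda$.
\end{itemize}
When these hold and $nw_n\to c\in(0,\infty)$, the estimate $\hat U_n$ is consistent if $c\Dbar<1$ and inconsistent if $c\Dbar>1$.
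\end{cor}

\begin{proof}
Only the last assertion is not immediate from Theorems~\ref{thm:upper} and~\ref{thm:lower}(a). We have $\sum_ne^{-sW_n}<\infty$ for every $s>1/c$. So, when $c\Dbar>1$, Theorem~\ref{thm:lower}(b) applies if $\Dbar>\lambda$, and Theorem~\ref{thm:lower}(c) applies otherwise.
\end{proof}

The failure is one of overfitting: by Lemmas~\ref{lem:conv} and~\ref{lem:regret}, $\hat U_n\supseteq S$ eventually and $f_{n,\hat U_n}$ still converges to $f^\star$. Theorem~\ref{thm:lower} does not apply to correctly specified models. Nor does it cover data-dependent weights, penalties that grow with $n$, or likelihoods averaged over permutations of the data.

\subsection{Examples}
\label{S:examples}

Let $p_u$ be the $N(u,1)$ density. Suppose that the data come from a single normal distribution with unit variance, whose mean lies strictly between two points of a grid with spacing $h$. After a translation, $m$ is the standard normal density $\phi$, and the two neighboring grid points are $u_1=-ah$ and $u_2=(1-a)h$, with $0<a<1$. Assumptions~\ref{as:moment} and~\ref{as:ident} hold.

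We first check that $S=\{u_1,u_2\}$. The ratios $p_{u_2}(Y)/p_{u_1}(Y)$ and $p_{u_1}(Y)/p_{u_2}(Y)$ have means $e^{ah^2}$ and $e^{(1-a)h^2}$. Both exceed one, so the best mixture $m^\star$ on these two points uses both. The ratio $\phi/m^\star$ is log-concave, and hence so is the convolution
\[ G(u)=\E\{p_u(Y)/m^\star(Y)\}=\int\phi(y-u)\frac{\phi(y)}{m^\star(y)}\,dy. \]
Since $G(u_1)=G(u_2)=1$, the function $G$ is nonincreasing as $u$ moves away from $[u_1,u_2]$. So the Kuhn--Tucker conditions hold on the whole grid, $\Delta_u=1-G(u)$, and $\Dbar$ is attained at an endpoint of the grid. Both endpoints are strongly exposed if there are at least three grid points on each side of the mean, and then Corollary~\ref{cor:iff} applies. Evaluating $H$ on the vector $(-1,1)$ gives
\begin{equation}
\label{eq:lambda}
\lambda=f^\star(u_1)f^\star(u_2)\,\E(r_{u_2}-r_{u_1})^2.
\end{equation}

\begin{ex}
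Let $a=1/2$. By symmetry, $m^\star(y)=\phi(y)e^{-h^2/8}\cosh(hy/2)$. Therefore
\[ \lambda=\E\tanh^2(hY/2)\leq h^2/4,\qquad\Delta_u\geq1-2e^{h^2/4-h|u|/2}. \]
\citet{martin2012} asked whether all eigenvalues of $H$ exceed $1/2$. This is false for $h\leq\sqrt2$. Moreover, $1/2$ is exactly the value that matters on long grids. If $\lambda\geq1/2$, then $\Dbar<1\leq2\lambda$ however far the grid extends, whereas if $\lambda<1/2$, then $\Dbar>2\lambda$ once the grid is long enough.

For instance, take the grid $\{5,5.5,\ldots,40\}$ used for the galaxy data in that paper, and data from $N(20.25,1)$. Then $2\lambda\leq1/8$ and $\Dbar>0.98$. No weights satisfying Assumption~\ref{as:weights} consistently select the best support $\{20,20.5\}$.
\end{ex}

\begin{ex}
\label{ex:fine}
Fix $a\in(0,1)$ and $R>0$, take $\U=\{(j-a)h:j\in\mathbb Z\}\cap[-R,R]$, and let $h\to0$. If $\mu_1$ and $\mu_2$ are the first two moments of $f^\star$, then
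\[ \phi(y)/m^\star(y)=1-\mu_1y-\tfrac12\mu_2(y^2-1)+\mu_1^2y^2+O(h^3e^{C|y|}). \]
Convolving with $\phi$ gives
\[ G(u)=1-\mu_1u-\tfrac12\mu_2u^2+\mu_1^2(1+u^2)+O(h^3) \]
uniformly on $[-R,R]$, and the derivative of the remainder is also $O(h^3)$. By Rolle's theorem, $G'$ vanishes somewhere in $(u_1,u_2)$, which forces $\mu_1=O(h^3)$. Thus $f^\star(u_2)\to a$ and $\mu_2\sim a(1-a)h^2$. Also $r_{u_2}-r_{u_1}=hY+O(h^2)$ in $L^2$. With \eqref{eq:lambda}, we obtain
\begin{equation}
\label{eq:fine}
\lambda\sim a(1-a)h^2,\qquad\Delta_u=\tfrac12a(1-a)h^2u^2+o(h^2),\qquad\frac{\Dbar}{2\lambda}\to\frac{R^2}{4}.
\end{equation}
So, for all small $h$, consistent weights exist if $R<2$ and do not exist if $R>2$.
\end{ex}

The proof of Theorem~\ref{thm:lower} relies on unusual samples, so its lower bound may be very small. The next result, proved in Appendix~\ref{S:one}, shows that failure can nevertheless be the typical outcome.

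\begin{thm}
\label{thm:one}
In Example~\ref{ex:fine}, fix $a\neq1/2$ and any $R>0$. Use uniform initial guesses and $w_n=(n+1)^{-\gamma}$, with $\gamma\in(1/2,1)$ fixed. Then there are integers $N_h=O(h^{-2/(1-\gamma)})$ such that
\[ \lim_{h\to0}\PP(\hat U_n\neq S\text{ for all }n\geq N_h)=1. \]
\end{thm}

\appendix

\section{Proof of Lemma~\ref{lem:hard}}
\label{S:hard}

Two elementary facts are used repeatedly. First, comparison with an integral gives, for $b>0$,
\begin{equation}
\label{eq:integral}
\sum_{j>l}w_je^{-b(W_{j-1}-W_l)}\leq e^b/b.
\end{equation}
Second, if $y_n=c_ny_{n-1}+\xi_n$ with $c_n\in[0,1]$, then summation by parts gives
\begin{equation}
\label{eq:abel}
|y_n-c_1\cdots c_ny_0|\leq2\max_{j\leq n}|\xi_1+\cdots+\xi_j|.
\end{equation}
The second bound is pathwise. It applies coordinatewise to simultaneously diagonal matrices.

Take $k$ so large that $\sum_{j>k}w_j^2\leq\delta^2$, and relabel time $k$ as time zero, with $W_0=D_0=0$. Fix a positive initial state in $\Oset(\nu,\delta)$, and put $t=\|x_0\|$ and $\kappa=\|d_0\|$. Then $t<\delta$ and $\eps_0+\kappa^2<\delta\kappa t$; in particular $\kappa<\delta t$. The constants $C$ below do not depend on $\delta$, the weights, the initial state, or $n$.

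Let $s=\min(\Delta_u,2\lambda)>\lambda$. Choose $\mu\in(\lambda/2,\lambda)$ with $s+\mu>2\lambda$, and choose $\rho$ small enough for \eqref{eq:x}, \eqref{eq:contract} and \eqref{eq:d}--\eqref{eq:tensor}. Put $\pi_n=\prod_{j\leq n}(1-\lambda w_j)$. For small $\delta$ we have $\frac12e^{-\lambda W_n}\leq\pi_n\leq e^{-\lambda W_n}$. Let $\tau$ be the first $n$ at which one of the inequalities
\[ \|x_n\|\leq\rho,\qquad\Bigl\|\frac{d_n}{\kappa\pi_n}-\nu\Bigr\|\leq\delta^{1/2},\qquad\eps_n\leq2\eps_0e^{-\Delta_uW_n} \]
fails. For $j<\tau$ we have $\|d_j\|\leq2\kappa\pi_j$ and $q_j\leq C\delta\kappa te^{-sW_j}$. By \eqref{eq:contract},
\begin{equation}
\label{eq:sigma}
\sigma_j^2:=\E(\|x_j\|^2;\tau>j)\leq t^2e^{-2\mu W_j}+C\sum_{l\leq j}w_l^2e^{-2\mu(W_j-W_l)}.
\end{equation}
In particular $\sigma_j\leq C\delta$, and $\sum_jw_j\sigma_{j-1}^2\leq C\delta^2$ by \eqref{eq:integral}.

\emph{Step 1: $\PP(\tau<\infty)\leq C\delta^{1/2}$.} Call a process $y_n$ \emph{small} if $\E\sup_{n\leq\tau}\|y_n\|\leq C\delta$. By Doob's inequality and the bounds above, the partial sums of any sequence of the form
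\begin{equation}
\label{eq:small}
\xi_j=w_j\bigl\{\M(1)+O\bigl(\|x_{j-1}\|^2+\delta e^{-(s-\lambda)W_{j-1}}+w_j\bigr)\bigr\},\qquad j\leq\tau,
\end{equation}
are small.

By \eqref{eq:x} and \eqref{eq:tensor}, both $x_n$ and $X_n=d_n\otimes x_n/(\kappa\pi_n)$ satisfy a recursion $y_n=(I-w_n\mathcal L)y_{n-1}+\xi_n$, with $\|y_0\|=t$ and $\xi_n$ as in \eqref{eq:small}. The matrices are $\mathcal L=H$ and $\mathcal L=H\otimes I+I\otimes H-\lambda I$, respectively. Both are self-adjoint with spectrum in $[\lambda,2]$. By \eqref{eq:abel}, $y_n$ is small in both cases, and hence so is
\[ \sum_{j\leq n}w_jy_{j-1}=\mathcal L^{-1}\Bigl(y_0-y_n+\sum_{j\leq n}\xi_j\Bigr). \]
Next, by \eqref{eq:d}, the process $y_n=d_n/(\kappa\pi_n)-\nu$ satisfies
\[ y_n=\frac{I-w_nH}{1-\lambda w_n}\,y_{n-1}+w_n\Gamma X_{n-1}+\xi_n,\qquad\|y_0\|<\delta, \]
with $\xi_n$ as in \eqref{eq:small}. So it too is small, by \eqref{eq:abel}. Finally, sum \eqref{eq:eps}. Since $\sum_{j\leq n}w_jx_{j-1}$ is small and $\sum_{j\leq\tau}w_j\|d_{j-1}\|\leq C\kappa$, the positive part of $\log(\eps_n/\eps_0)+\Delta_uW_n$ is small. Markov's inequality, applied to each of the three conditions defining $\tau$, finishes this step.

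\emph{Step 2: an expansion of $D_n$.} Fix $n\geq1$, and define
\[ A_j=\sum_{i=j}^{n-1}\pi_i^2,\quad b_j=\frac{w_jA_j}{\pi_j},\quad B=\Bigl(\sum_{j=1}^{n-1}b_j^2\Bigr)^{1/2},\quad V=tA_0+B,\quad\Sigma=\sum_{i=0}^{n-1}e^{-sW_i}. \]
We claim that, on $\{\tau=\infty\}$,
\begin{equation}
\label{eq:expansion}
D_n=\lambda\kappa\Bigl(tA_0-\sum_{j=1}^{n-1}b_j\langle\nu,Z_j\rangle\Bigr)+\mathcal E,\qquad\E|\mathcal E|\leq C\kappa\bigl(\delta^{1/2}V+A_0^{1/2}+\delta t\Sigma\bigr).
\end{equation}
In defining $\mathcal E$, each error term from step $j$ is multiplied by the predictable indicator of $\{\tau\geq j\}$. This preserves the martingale property.

Let $Q_j=\sum_{i=j}^{n-1}H\prod_{l=j+1}^i(I-w_lH)^2$. Then $\|Q_j\|\leq A_j/\pi_j^2$ and $Q_j\nu=\lambda A_j\pi_j^{-2}\nu$. Iterating \eqref{eq:tensor} gives
\begin{align*}
\sum_{i=0}^{n-1}\langle Hd_i,x_i\rangle={}&\langle Q_0d_0,x_0\rangle+\sum_{j=1}^{n-1}w_j\langle Q_jd_{j-1},Z_j\rangle+\kappa\sum_{j=1}^{n-1}b_j\M(\|x_{j-1}\|+w_j)\\
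&+\kappa\sum_{j=1}^{n-1}b_j\,O\bigl(w_j+\|x_{j-1}\|^2+\delta e^{-(s-\lambda)W_{j-1}}\|x_{j-1}\|\bigr).
\end{align*}
The first term on the right is $-\lambda\kappa tA_0+O(\delta\kappa V)$. Since $d_{j-1}=\kappa\pi_j\{\nu+O(\delta^{1/2})\}$, the $j$th summand of the second term is $\lambda\kappa b_j\langle\nu,Z_j\rangle+\M(\delta^{1/2}\kappa b_j)$. The martingale errors in the second and third terms therefore have $L^2$ norm at most $C\delta^{1/2}\kappa B$.

The fourth term has three parts. By Cauchy--Schwarz, $\sum_jb_jw_j\leq\delta B$. Next, $A_j$ is nonincreasing and $2\mu>\lambda$, so \eqref{eq:sigma} and \eqref{eq:integral} give
\[ \sum_jb_j\sigma_{j-1}^2\leq C\Bigl(t^2A_0+\sum_lw_l^2A_le^{\lambda W_l}\Bigr)\leq C\Bigl(t^2A_0+\sum_lw_lb_l\Bigr)\leq C\delta V. \]
Also, since $\mu<\lambda$, the bound \eqref{eq:sigma} gives $A_j\sigma_{j-1}\leq Ce^{-\mu W_{j-1}}V$. Hence
\[ \sum_jb_je^{-(s-\lambda)W_{j-1}}\sigma_{j-1}\leq CV\sum_jw_je^{-(s+\mu-2\lambda)W_{j-1}}\leq CV. \]
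So the fourth term has $L^1$ norm at most $C\delta\kappa V$.

It remains to sum the errors in \eqref{eq:D}. The martingale part has $L^2$ norm at most $C\kappa A_0^{1/2}$. The terms $q_i$ sum to at most $C\delta\kappa t\Sigma$. The terms $\|d_i\|\|x_i\|^2$ contribute at most
\[ 2\kappa\sum_{i<n}\pi_i\sigma_i^2\leq C\kappa\sum_{i<n}\pi_i^2\Bigl(t^2+\sum_{l\leq i}\frac{w_l^2}{\pi_l}\Bigr)=C\kappa\Bigl(t^2A_0+\sum_lw_lb_l\Bigr)\leq C\delta\kappa V. \]
This proves \eqref{eq:expansion}.

\emph{Step 3: the sign.} The variables $\langle\nu,Z_j\rangle$ are independent copies of $\nu\cdot r$, which is bounded and has mean zero and variance $\lambda$. So $N=-\sum_jb_j\langle\nu,Z_j\rangle$ satisfies $\E N=0$, $\E N^2=\lambda B^2$ and $\E N^4\leq CB^4$. H\"older's inequality gives $\E N_+=\frac12\E|N|\geq B/C$. By the Paley--Zygmund inequality, $\PP(N\geq c_*B)\geq3c_*$ for some constant $c_*\in(0,1/3)$.

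For small $\delta$, we have $\PP(\tau<\infty)\leq c_*$. Also $\PP(|\mathcal E|>\E|\mathcal E|/c_*)\leq c_*$. Therefore, with probability at least $c_*$,
\[ D_n\geq\kappa\bigl\{\lambda c_*V-C\bigl(\delta^{1/2}V+A_0^{1/2}+\delta t\Sigma\bigr)\bigr\}. \]
If $\Delta_u\geq2\lambda$, then $\Sigma\leq4A_0$. In the other case of the lemma, $\Sigma$ is bounded in $n$. So in both cases $\Sigma\leq4A_0+K$, with $K$ depending on $k$ and the weights but not on $n$ or the state. For small $\delta$, the last display then gives
\[ D_n\geq\kappa\bigl(\tfrac12\lambda c_*tA_0-CA_0^{1/2}\bigr)-CK\geq-C\kappa/t-CK\geq-C(1+K). \]
Hence $\Oset(\nu,\delta)$ is safe. \qed

\section{Proof of Theorem~\ref{thm:one}}
\label{S:one}

By reflection we may assume $a<1/2$. Let $u$ be the largest grid point, so that $u\to R$. All limits are as $h\to0$, and $c,C$ now denote positive constants independent of $h$. We show that the point $u$ pushes the two useful proportions toward their limit before its own mass disappears.

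Put $z_n=f_n(u_2)$, $z_n'=g_n(u_2)/(1-\eps_n)$ and $z^\star=f^\star(u_2)$. Then $z_0=z_0'=1/2$ and $z^\star\to a$. With $m_z=(1-z)p_{u_1}+zp_{u_2}$, define
\begin{gather*}
\Lambda_n(z)=\frac{p_{u_2}(Y_n)-p_{u_1}(Y_n)}{m_z(Y_n)},\qquad\Phi_n(z)=z(1-z)\Lambda_n(z),\\
\varrho_n=\frac{p_u(Y_n)}{m_{z'_{n-1}}(Y_n)},\qquad\tilde\eps_n=(1-w_n)\eps_{n-1},\qquad\chi_n=\frac{\varrho_n-1}{1+\tilde\eps_n(\varrho_n-1)}.
\end{gather*}
Let $\theta_n=\eps_n/(1-\eps_n)$. Direct calculation from the PR update gives
\begin{gather*}
z_n=z_{n-1}+w_n\Phi_n(z_{n-1}),\qquad z_n'=z_{n-1}'+w_n(1-\tilde\eps_n\chi_n)\Phi_n(z'_{n-1}),\\
\theta_n=\theta_{n-1}(1+w_n\chi_n).
\end{gather*}

Write $\E_n$ for expectation given $\A_{n-1}$. We have $|\chi_n|\leq\varrho_n+\varrho_n^{-1}\leq Ce^{C|Y_n|}$, and $|\Lambda_n(z)-hY_n|\leq Ch^2e^{C|Y_n|}$ uniformly in $z$. So the martingale increments of $z_n$ and $z_n'$ have conditional variance at most $Ch^2w_n^2$. The derivatives in $z$ of $\Lambda_n$ and $p_u/m_z$ are $-\Lambda_n^2$ and $-\Lambda_np_u/m_z$. Integrating their means from $z^\star$ gives, uniformly,
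\begin{equation}
\label{eq:means}
\begin{split}
\E\Lambda_n(z)&=-\{1+o(1)\}h^2(z-z^\star),\\
\E_n\varrho_n-1&=-\Delta_u-\{R+o(1)\}h(z'_{n-1}-z^\star).
\end{split}
\end{equation}
Moreover, $\chi_n\leq\varrho_n-1-\tilde\eps_n(\varrho_n-1)^2/(1+\varrho_n)$. Gaussian integration by parts gives $\E_n(Y_n\chi_n)\geq(u-u_2)\E_n\{\varrho_n/(1+\varrho_n)^2\}\geq c$. Hence
\begin{equation}
\label{eq:chi}
\E_n\chi_n\leq\E_n\varrho_n-1-c\eps_{n-1},\qquad\E_n\{\chi_n\Lambda_n(z'_{n-1})\}\geq ch.
\end{equation}

Fix a small $\eta>0$. Let $n_1$ and $N=N_h$ be the first times at which $W_n$ reaches $h^{-1}\log^2h$ and $\eta^2h^{-2}$, respectively. Since $W_n\asymp n^{1-\gamma}$ and $\gamma>1/2$,
\begin{equation}
\label{eq:scales}
N\asymp h^{-2/(1-\gamma)},\qquad n_1=o(h^2N),\qquad\sum_ne^{-ch^2W_n}=O(N).
\end{equation}
Let $I_n=[\frac12-\eta,\frac12+\eta]$ for $n\leq N$, and $I_n=[z^\star-\eta h,\frac12+2\eta]$ for $n>N$. Let $\tau$ be the first time that $z_n$ or $z'_n$ lies outside $I_n$. Below, increments after $\tau$ are set to zero, and expectations of quantities at time $n$ are taken over $\{\tau>n\}$.

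\emph{Step 1: the mass at $u$ disappears, and $\PP(\tau=\infty)\to1$.} For small $\eta$ and $n\leq\tau$, \eqref{eq:means} and \eqref{eq:fine} show that $\E_n\varrho_n-1$ is at most $-ch$ if $n\leq N$, and at most $-ch^2$ otherwise. So
\begin{equation}
\label{eq:dead}
\E\eps_n\leq\E\theta_n\leq C\exp(-c\log^2h-ch^2W_n),\qquad n\geq n_1.
\end{equation}
The increment of $\log(1+\theta_n)\geq0$ is at most $w_n\eps_{n-1}\chi_n$. By \eqref{eq:chi}, it follows that
\begin{equation}
\label{eq:energy}
\sum_nw_n\E\eps_{n-1}^2\leq C.
\end{equation}
By Cauchy--Schwarz up to $n_1$, and \eqref{eq:dead} afterwards, $h\sum_nw_n\E\eps_{n-1}\to0$.

Up to time $N$, the drift from $\E\Phi_n$ moves $z_n$ and $z_n'$ by at most $2\eta^2$, and all other terms contribute $o_P(1)$. After $N$, the partial sums of these other terms are $o_P(h)$ uniformly in $n$, by \eqref{eq:dead} and $\sum_{j>N}w_j^2\to0$. The drift itself multiplies the deviation from $z^\star$ by a factor in $[0,1]$ at each step. So \eqref{eq:abel} shows that $\PP(\tau=\infty)\to1$.

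\emph{Step 2: the gap at time $n_1$.} The difference $\xi_n=z_n-z_n'$ satisfies
\begin{equation}
\label{eq:gap}
\xi_n=J_n\xi_{n-1}+w_n\tilde\eps_n\chi_n\Phi_n(z'_{n-1}),
\end{equation}
where $J_n$ is the average of $1+w_n\partial_z\Phi_n$ between $z'_{n-1}$ and $z_{n-1}$. The map $z\mapsto z+\Phi_n(z)$ is increasing, so $J_n>0$. Also
\[ \E\,\partial_z\Phi_n(z)=-h^2\{(1-2z)(z-z^\star)+z(1-z)+o(1)\}. \]
Thus, for small $\eta$ and $n\leq\tau$, we have $ch^2w_n\leq1-\E_nJ_n\leq Ch^2w_n$, and $J_n$ has conditional variance at most $Ch^2w_n^2$.

Split \eqref{eq:gap} into its conditional mean and a martingale increment. Since $|\xi_n|\leq1$ and $h^2W_{n_1}\to0$, the bounds \eqref{eq:chi} and \eqref{eq:abel} give
\[ \xi_{n_1}\geq ch\Theta-O_P(h),\qquad\Theta=\sum_{j\leq n_1}w_j\eps_{j-1}. \]
To bound $\Theta$, note that $\E_n\{p_u(Y_n)/m_{g_{n-1}}(Y_n)\}-1\geq-C(\eps_{n-1}+h)$. Using $\log(1+t)\geq t-Ct^2$ for $t\geq-w_1$, we get $\log\eps_n\geq-C\Theta-O_P(1)$, uniformly over $n$ with $W_n\leq1/h$. Hence $\Theta\geq h^{-1}\exp\{-C\Theta-O_P(1)\}$, which forces $\Theta\to\infty$ in probability. So $\PP(\xi_{n_1}\geq h)\to1$.

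\emph{Step 3: the likelihood ratio.} Both $m_{f_{n-1}}/\phi$ and $m_{g_{n-1}}/\phi$, as well as their reciprocals, are within $C(\eps_{n-1}+h)e^{C|y|}$ of one. The conditional mean of $D_n-D_{n-1}$ is a difference of two Kullback--Leibler divergences from $\phi$. So its absolute value, and the conditional second moment, are at most $C(\eps_{n-1}^2+h^2)$. By \eqref{eq:energy}, the expectations of these bounds for $n\leq n_1$ sum to at most $C(w_{n_1}^{-1}+h^2n_1)\leq Chn_1$. Thus $D_{n_1}=O_P(hn_1)$.

For $n\geq n_1$, write $\xi_n=P_n\xi_{n_1}+\xi_n^\circ$, where $P_n=\prod_{n_1<j\leq n}J_j>0$. By \eqref{eq:gap},
\[ \E|\xi_n^\circ|\leq(1-ch^2w_n)\E|\xi^\circ_{n-1}|+Chw_n\E\eps_{n-1}. \]
So \eqref{eq:dead} and \eqref{eq:scales} give $\sum_{n\geq n_1}\E(|\xi_n^\circ|+\eps_n)\to0$. Let $\bar\Lambda_j$ be the average of $\Lambda_j$ between $z'_{j-1}$ and $z_{j-1}$. Then
\[ D_j-D_{j-1}=-\xi_{j-1}\bar\Lambda_j+\log\{1+\eps_{j-1}(\varrho_j-1)\}. \]
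It follows that, uniformly in $n\geq n_1$,
\begin{equation}
\label{eq:last}
D_n=O_P(hn_1)+\xi_{n_1}\sum_{n_1<j\leq n}P_{j-1}(-\bar\Lambda_j).
\end{equation}

The bounds on $J_n$ give $\E P_n^2\leq Ce^{-ch^2W_n}$. The martingale increments of $P_n$ have total variance $O(h^2)$, so \eqref{eq:abel} gives $\min_{n_1\leq n\leq N}P_n\geq c$ with probability tending to one. By \eqref{eq:means}, $\E_j(-\bar\Lambda_j)$ is at least $ch^2$ for $j\leq N$, and at least $-Ch^3$ afterwards. Therefore, by \eqref{eq:scales} and Doob's inequality, the sum in \eqref{eq:last} is at least
\[ ch^2N-O_P(h^3N)-O_P(hN^{1/2}) \]
for all $n\geq N$, with probability tending to one. Now $h^2N\to\infty$ and $hn_1=o(h^3N)$. Combining this with Step~2, we conclude that $\inf_{n\geq N}D_n\geq ch^3N>0$ with probability tending to one. \qed

\begin{thebibliography}{99}

\bibitem[Bena\"{\i}m(1999)]{benaim1999}
Bena\"{\i}m, M. (1999), ``Dynamics of stochastic approximation algorithms,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}, Springer, pp.~1--68.

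\bibitem[Cai et~al.(2021)]{cai2021}
Cai, D., Campbell, T., and Broderick, T. (2021), ``Finite mixture models do not reliably learn the number of components,'' in \emph{International Conference on Machine Learning}; arXiv:2007.04470.

\bibitem[Chung(1954)]{chung1954}
Chung, K.~L. (1954), ``On a stochastic approximation method,'' \emph{Ann. Math. Statist.}, 25, 463--483.

\bibitem[Dixit and Martin(2021)]{dixit2021}
Dixit, V. and Martin, R. (2021), ``Revisiting consistency of a recursive estimator of mixing distributions,'' arXiv:2110.02465.

\bibitem[Dixit and Martin(2023)]{dixit2023}
Dixit, V. and Martin, R. (2023), ``Anytime valid and asymptotically optimal inference driven by predictive recursion,'' arXiv:2309.13441.

\bibitem[Favaro and Fortini(2026)]{favaro2026}
Favaro, S. and Fortini, S. (2026), ``Merging of Bayes and quasi-Bayes empirical Bayes procedures for Poisson compound decisions,'' arXiv:2607.02340.

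\bibitem[Gr\"unwald and de~Rooij(2005)]{grunwald2005}
Gr\"unwald, P. and de~Rooij, S. (2005), ``Asymptotic log-loss of prequential maximum likelihood codes,'' in \emph{Conference on Learning Theory}, Springer, pp.~652--667.

\bibitem[Martin(2012)]{martin2012}
Martin, R. (2012), ``Convergence rate for predictive recursion estimation of finite mixtures,'' \emph{Statist. Probab. Lett.}, 82, 378--384; arXiv:1106.4223.

\bibitem[Martin(2013)]{martin2013}
Martin, R. (2013), ``An approximate Bayesian marginal likelihood approach for estimating finite mixtures,'' \emph{Comm. Statist. Simulation Comput.}, 42, 1533--1548; arXiv:1106.4432.

\bibitem[Martin and Ghosh(2008)]{martinghosh}
Martin, R. and Ghosh, J.~K. (2008), ``Stochastic approximation and Newton's estimate of a mixing distribution,'' \emph{Statist. Sci.}, 23, 365--382.

\bibitem[Martin and Tokdar(2009)]{mt-rate}
Martin, R. and Tokdar, S.~T. (2009), ``Asymptotic properties of predictive recursion: robustness and rate of convergence,'' \emph{Electron. J. Stat.}, 3, 1455--1472.

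\bibitem[Martin and Tokdar(2011)]{mt-prml}
Martin, R. and Tokdar, S.~T. (2011), ``Semiparametric inference in mixture models with predictive recursion marginal likelihood,'' \emph{Biometrika}, 98, 567--582.

\bibitem[Miller and Harrison(2014)]{miller2014}
Miller, J.~W. and Harrison, M.~T. (2014), ``Inconsistency of Pitman--Yor process mixtures for the number of components,'' \emph{J. Mach. Learn. Res.}, 15, 3333--3370.

\bibitem[Newton(2002)]{newton02}
Newton, M.~A. (2002), ``On a nonparametric recursive estimator of the mixing distribution,'' \emph{Sankhy\=a Ser. A}, 64, 306--322.

\bibitem[Robbins and Siegmund(1971)]{rs1971}
Robbins, H. and Siegmund, D. (1971), ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}, Academic Press, pp.~233--257.

\bibitem[Smith and Makov(1978)]{smithmakov}
Smith, A.~F.~M. and Makov, U.~E. (1978), ``A quasi-Bayes sequential procedure for mixtures,'' \emph{J. Roy. Statist. Soc. Ser. B}, 40, 106--112.

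\end{thebibliography}

\end{document}
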